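# Pooled Population Snapshots Determine Acyclic Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents are observed once, at unrecorded times, the data reveal only a time average of the population law. We ask what this pooled law says about a nonparametric drift without feedback. The initial law and the noise are known, and the sampling time is uniform or, more generally, has a bounded nonincreasing density on an interval starting at zero. We prove that, for each ordering of the variables, every positive Schwartz density on $\mathbb R^d$ is the pooled law of exactly one smooth nonexplosive drift that is acyclic in that order. Uniqueness fails if all agents are instead observed at one known time. On a reflecting box, a monotone iteration computes the drift from any initialization at a geometric rate. There we also determine what happens when the order is wrong: for generic models, every variable from the first mistake onward appears to be regulated by all of its predecessors. The sparsest acyclic fit therefore recovers the directed network and its drift, except for one explicit family of graphs.

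## 1 Introduction

A destructive assay measures each cell once, often without revealing how far the cell has progressed. Zhao [16] models such data as draws from the *pooled law* of a stochastic differential equation (SDE), which is the average of its marginals over the sampling time. That paper proves local identifiability for almost every linear Gaussian SDE, and global identifiability under a hypothesis on infinite mixtures. It also infers a gene regulatory network from a fitted neural drift, for which neither result supplies a guarantee.

The pooled law is one function of $d$ variables, whereas a general drift consists of $d$ such functions. A drift without feedback is smaller: in a suitable order, its components are functions of $1,2,\dots,d$ variables. This is also the shape of the chain of conditional distributions that describes a density [13]. The match suggests the question of this paper: *is the pooled law a coordinate system for dynamics without feedback?*

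**Related work** We group earlier results by what is observed.

*Temporal snapshots.* Guan et al. identify linear [7] and gradient [6] SDEs from marginals with known time labels.

*Stationary laws.* Continuous Lyapunov models treat identifiability of linear drifts [4] and of their acyclic graphs [1] at equilibrium. The closest work to ours is by Schwank and Drton [14]. They recover a nonparametric drift from its stationary density when an acyclic graph is given, and they ask which densities arise in this way. At equilibrium, the Fokker–Planck equation is linear in the unknown drift. For a transient population it contains an unobserved terminal law, which depends nonlinearly on the drift.

*Pooled laws.* Besides [16], Soulsby et al. [15, Appendix B.7] consider this observation model in connection with gradient dynamics. In one dimension, generalized martingale diffusions with a prescribed law at an exponential or a fixed time are constructed in [3, 5].

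*Averaged solutions of parabolic equations.* Positivity arguments and monotone iteration are established tools for recovering a scalar source or coefficient from final or time-integrated data [8, 10, 11]. We borrow both ideas and apply them to partial distribution functions, which obey a comparison principle when there is no feedback. Selecting an order by sparsity follows Raskutti and Uhler [12].

**Contributions**

(i) For each order, every positive regular density is the pooled law of exactly one drift (Theorem 2.3). No parametric form, genericity, equilibrium, or mixture identifiability is assumed.

(ii) On a box, we compute the graph obtained from every possible order for a generic model, and characterize when the sparsest fit is unique (Theorem 2.7 and Corollary 2.8).

(iii) On a box, we prove local Lipschitz stability and give a globally convergent algorithm with pointwise error brackets (Proposition 2.9 and Theorem 3.1).

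## 2 Pooled laws and identifiability of acyclic drifts

Section 2.1 fixes the model. Section 2.2 treats a given order, Section 2.3 an unknown order, and Section 2.4 errors in the input. All proofs are in Appendix A.

### 2.1 Observation model

Consider

$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\rho_0, \tag{2.1}$$

either on $\mathbb R^d$ or on the box $[0,\pi]^d$ with reflection.

On $\mathbb R^d$, a probability density is *regular* if it is a Schwartz function. A drift is *admissible* if it is smooth and (2.1) does not explode from any starting point.

On the box, a density is *regular* if its extension that is even and $2\pi$-periodic in each variable is smooth. A drift is *admissible* if each $b_k$ has a smooth periodic extension that is odd in $x_k$ and even in the other variables. This includes all smooth drifts supported in the interior. We identify these functions with their extensions to the torus $\mathbb T^d$.

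**Assumption 2.1** (Observation model)**.**

*(a) Initial law. The density $\rho_0$ is known and regular.*

*(b) Time marginal. The sampling time has a known law $\nu$ on $[0,t_{\max}]$, whose density $\psi$ is bounded, nonincreasing, and positive on $[0,t_{\max})$.*

With $\rho_t^b$ the density of $X_t$, the pooled law is

$$G(b)=\int\rho^b_t\,\nu(dt).$$

The *graph* of $b$ has an edge $j\to i$, for $j\ne i$, when $\partial_jb_i\not\equiv0$. Self-regulation is unrestricted. We call $b$ *triangular* if each $b_k$ depends only on $x_1,\dots,x_k$. The graph is acyclic exactly when $b$ is triangular after a permutation of the variables.

**Remark 2.2** (Sampling-time distribution)**.** Condition (b) lets us write $\psi(t)=\kappa((t,t_{\max}])$ for a finite positive measure $\kappa$ on $(0,t_{\max}]$. Fubini's theorem then gives

$$\int\partial_tu_t\,\nu(dt)=\int(u_t-u_0)\,\kappa(dt). \tag{2.2}$$

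The uniform law of [16] has $\kappa=\delta_{t_{\max}}/t_{\max}$. In general, $\nu$ is the age distribution of a population with constant immigration and state-independent lifetimes whose law is proportional to $\kappa$.

### 2.2 Global identifiability for a given order

**Theorem 2.3** (Existence and uniqueness)**.** *Under Assumption 2.1, on $\mathbb R^d$ or on the box, for every strictly positive regular density $\mu$ there is exactly one admissible triangular drift $b$ with $G(b)=\mu$.*

**Idea of the proof** We add one variable $z=x_k$ at a time. The density integrated up to $z$ solves a scalar parabolic equation. For two drifts with the same pooled law, let $w_t$ be the difference of these solutions. Because $\kappa\ge0$, the average $\int|w_t|\,\nu(dt)$ is an elliptic subsolution, and a maximum principle forces it to vanish. Existence on the box follows from the iteration in Section 3, and existence on $\mathbb R^d$ follows by letting the box grow (Appendices A.1–A.4).

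**Remark 2.4** (Scope)**.** Linear SDEs with nondegenerate Gaussian initial laws have positive Schwartz pooled laws. With the noise known, every triangular linear drift is therefore identified, even among nonlinear triangular competitors. A stationary initial law is allowed, although it violates the nonrecurrence hypothesis of [16, Proposition 2.6].

**Remark 2.5** (What an exact fit cannot show)**.** The theorem applies to each of the $d!$ orders. Hence any given directed edge is absent from some exact fit. A system with feedback, such as a damped rotation, is also matched exactly by acyclic ones. A nonparametric conclusion about direction needs a further principle, such as sparsity.

Averaging over time is essential to the theorem.

**Proposition 2.6** (One known time does not suffice)**.** *There are a nondegenerate Gaussian initial law on $\mathbb R^2$ and two distinct linear triangular drifts that give the same law at time $1$.*

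### 2.3 Recovering the graph when the order is unknown

We now work on the box. For a directed acyclic graph $\mathcal G$, let $\mathcal P_{\mathcal G}$ be the convex set of pairs $(\rho_0,b)$ in which $\rho_0$ is regular and $b$ is admissible with graph contained in $\mathcal G$. We give it the $C^\infty$ topology. For an order $\sigma$, let $b^\sigma$ be the unique drift that is triangular in that order and has pooled law $G(b)$ when started from $\rho_0$.

Every admissible acyclic fit is some $b^\sigma$. If $\sigma$ lists parents before children, then $b^\sigma=b$. Otherwise, call the first vertex that is listed before one of its parents the *first mistake*.

**Theorem 2.7** (The graph of a misordered fit)**.** *On an open dense subset of $\mathcal P_{\mathcal G}$, the graph of $b$ equals $\mathcal G$, and every order $\sigma$ with a first mistake $j$ satisfies:*

*(a) if $k$ is listed before $j$, then $b_k^\sigma=b_k$;*

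*(b) if $k=j$ or $k$ is listed after $j$, then $b^\sigma_k$ depends on every variable listed before $k$.*

**Corollary 2.8** (Recovery by sparsity)**.** *On this open dense set, every admissible acyclic fit other than $b$ has a vertex with $d-1$ parents. The drift $b$ has the fewest edges among these fits. It is the unique minimizer if and only if $\mathcal G$ has no edge whose endpoints both have all the other $d-2$ vertices as parents.*

For example, the chains $1\to2\to3$ and $3\to2\to1$ and the fork $1\leftarrow2\to3$ are generically distinguished, although they are Markov equivalent.

**Idea of the proof** The fit $b^\sigma$ depends analytically on $(\rho_0,b)$, so it is enough to produce each spurious edge in one example. Near the uniform law, reversing an edge changes the drift by a divergence-free field. This change is invisible to first order. At second order it transports correlations in the initial law, and only the spurious edge can compensate (Appendix A.6).

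### 2.4 From identifiability to estimation

In practice both the pooled law and the initial law are estimated. On the box, inversion loses only finitely many derivatives.

**Proposition 2.9** (Stability)**.** *Fix $p>2d$ and an integer $s\ge1$. Near any pair of regular densities $(\mu,\rho_0)$ on the box with $\mu>0$, the solution map of Theorem 2.3 is the restriction of a real-analytic map from an open subset of $(W^{s+d+1,p})^2$ to $W^{s,p}$. In particular, locally,*

$$\|b-b'\|_{W^{s,p}}\le C\big(\|\mu-\mu'\|_{W^{s+d+1,p}}+\|\rho_0-\rho_0'\|_{W^{s+d+1,p}}\big).$$

## 3 Algorithm

Suppose that $a=(b_1,\dots,b_{k-1})$ has been found. Write $y=(x_1,\dots,x_{k-1})$ and $z=x_k$. While treating the $k$th variable, we let $\mu$ and $\rho_t$ denote marginals on the first $k$ coordinates. Let $r_t$ be the density of the autonomous process $Y_t=(X_{1,t},\dots,X_{k-1,t})$, and put

$$\mathcal Lu=\Delta_yu-\nabla_y\cdot(au),\qquad Iu(y,z)=\int^zu(y,z')\,dz'.$$

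The integral starts at the left end of the state interval. For $k=1$, take $r_t=1$ and $\mathcal L=0$.

For a candidate component $\beta(y,z)$, let $F_t^\beta=I\rho_t^{(a,\beta)}$, and define

$$\mathcal T\beta=\frac1\mu\Big[\partial_z\mu+\mathcal LI\mu-\int(F^\beta_t-F_0)\,\kappa(dt)\Big]. \tag{3.1}$$

Evaluating $\mathcal T$ takes one forward solve and assigns no time to any observation.

**Algorithm 1** Monotone fitting of the $k$th component

**Require:** Pooled marginal $\mu$, initial marginal $\rho_0$, measure $\kappa$, earlier components $a$

1. Define $\overline\beta_0$ by (3.1) with $F_t^\beta$ replaced by $0$.
2. Define $\underline\beta_0$ by (3.1) with $F_t^\beta$ replaced by $r_t$.
3. For $n=0,1,\dots$, set $\overline\beta_{n+1}=\mathcal T\overline\beta_n$ and $\underline\beta_{n+1}=\mathcal T\underline\beta_n$.
4. Return the two functions once their difference is below the tolerance.

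**Theorem 3.1** (Global convergence)**.** *On the box, in the setting of Theorem 2.3,*

$$\underline\beta_0\le\underline\beta_1\le\dots\le b_k\le\dots\le\overline\beta_1\le\overline\beta_0 .$$

*For every bounded measurable $\beta_0$ and every $\ell$, there is $\theta_\ell<1$ such that $\|\mathcal T^n\beta_0-b_k\|_{C^\ell}=O(\theta_\ell^n)$ as $n\to\infty$.*

## 4 Discussion

Once an order is fixed, a pooled law carries exactly the information in an acyclic drift. Goodness of fit therefore cannot select the order. Generically sparsity can, because one misplaced variable makes the rest of the fitted graph complete.

These are population-level results with known noise, and we give no statistical rates. The graph theorem, the stability estimate, and the convergence of the algorithm are proved only on the box. Genericity in the graph theorem concerns the initial law and the drift jointly. Finally, Proposition 2.6 shows that some condition on $\nu$ is needed, but we have not shown that monotonicity is necessary. Sampling on finite grids, as in the experiments of [16], is not covered.

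## References

[1] C. Améndola, T. Boege, B. Hollering, and P. Misra. Structural identifiability of graphical continuous Lyapunov models. Preprint, 2025.

[2] M. Bardi and F. Da Lio. On the strong maximum principle for fully nonlinear degenerate elliptic equations. *Arch. Math.*, 73, 1999.

[3] A. M. G. Cox, D. Hobson, and J. Obłój. Time-homogeneous diffusions with a given marginal at a random time. *ESAIM Probab. Stat.*, 15, 2011.

[4] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, 44, 2023.

[5] E. Ekström, D. Hobson, S. Janson, and J. Tysk. Can time-homogeneous diffusions produce any distribution? *Probab. Theory Related Fields*, 155, 2013.

[6] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. Preprint, 2025.

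[7] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. Preprint, 2024.

[8] V. Isakov. Inverse parabolic problems with the final overdetermination. *Comm. Pure Appl. Math.*, 44, 1991.

[9] H. Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. *Funkcial. Ekvac.*, 38, 1995.

[10] A. I. Prilepko and A. B. Kostin. On certain inverse problems for parabolic equations with final and integral observation. *Russian Acad. Sci. Sb. Math.*, 75, 1993.

[11] A. I. Prilepko, D. G. Orlovsky, and I. A. Vasin. *Methods for Solving Inverse Problems in Mathematical Physics*. Marcel Dekker, 2000.

[12] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

[13] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23, 1952.

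[14] R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

[15] J. H. Soulsby, A. C. S. Jørgensen, A. Ghosh, and V. Shahrezaei. Ordered diffusion kernels. arXiv:2608.18019, 2026.

[16] W. Zhao. Learning stochastic agent dynamics from pooled population snapshots. Preprint, October 2026.

## A Proofs for Sections 2 and 3

We use the notation of Section 3, together with

$$\bar r=\int\mu\,dz,\qquad \mathcal A_\beta=\mathcal L+\partial_z^2-\beta\,\partial_z .$$

The generator of the first $k$ coordinates is denoted by $L_k$.

### A.1 The equation for the distribution function

Let $b$ be admissible and triangular, with $\beta=b_k$. Then $F_t=I\rho_t$ satisfies

$$\partial_tF=\mathcal A_\beta F,\qquad 0\le F_t\le r_t. \tag{A.1}$$

On the box, this follows by integrating the Fokker–Planck equation in $z$. The boundary values are $0$ at $z=0$ and $r_t$ at $z=\pi$.

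On $\mathbb R^k$, take $\phi\in C_c^\infty$ and set $\Phi(y,z)=\int_z^\infty\phi(y,z')\,dz'$, so that $\int\Phi\rho_t=\int\phi F_t$. Both $\nabla\Phi$ and $L_k\Phi=L_{k-1}\Phi-\partial_z\phi-\beta\phi$ are bounded. Itô's formula and nonexplosion give (A.1) in distributions. The coefficients and initial data are smooth, so local parabolic regularity gives versions of $F$, $\rho$, and $r$ that are smooth up to $t=0$.

If $G(b)$ is the prescribed density, averaging with (2.2) gives

$$\beta\mu=\partial_z\mu+\mathcal LI\mu-\int(F_t-F_0)\,\kappa(dt),\qquad \mathcal L\bar r=\int(r_t-r_0)\,\kappa(dt). \tag{A.2}$$

These identities replace a growth condition on the drift.

**Lemma A.1.** *On $\mathbb R^d$, let $b$ be smooth and triangular and let $\mu$ be regular. Suppose that (A.2) holds for each $k$, with $F_t=I\rho_t$ and $r_t=\int\rho_t\,dz$ for probability densities $\rho_t$. Then for each $k$ there are $\chi_n\in C_c^\infty(\mathbb R^k;[0,1])$, equal to $1$ on $[-n,n]^k$, with $\int|L_k\chi_n|\,\mu\to0$.*

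*Proof.* As $z\to-\infty$, each term on the right of the first identity in (A.2) tends to zero in $L^1_{\rm loc}(dy)$. As $z\to+\infty$, their sum tends to zero by the second identity. Thus $\int_K|\beta|\mu\,dy\to0$ as $|z|\to\infty$, for every compact $K$.

We argue by induction on $k$. Let $\chi(y)$ be a cutoff for $k-1$ variables, with $\chi=1$ if $k=1$. Take $\zeta\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$. Then

$$\int\big|L_k\big(\chi(y)\zeta(z/R)\big)\big|\,\mu\le\int|L_{k-1}\chi|\,\bar r+\frac C{R^2}+\frac CR\int_{R\le|z|\le2R}\chi|\beta|\mu .$$

Choose $\chi$ so that the first term is small, and then take $R$ large. □

### A.2 Uniqueness

We use two facts about an operator $\mathcal B=\Delta+B\cdot\nabla+c$ with smooth coefficients on a connected domain. First, a continuous viscosity solution of $\mathcal Bu\ge0$ satisfies this inequality in distributions [9]. Second, a continuous nonnegative viscosity solution of $\mathcal Bu\le0$ that vanishes at an interior point vanishes identically [2]. The sign of $c$ does not matter in the second fact, since $u\ge0$ lets us replace $c$ by $\min(c,0)$.

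Let $b$ and $b'$ be admissible triangular drifts with the same positive regular pooled law. By induction, assume that their first $k-1$ components agree, so that they share $\mathcal L$ and $r_t$. We work on $\mathbb R^k$ or on $\mathbb T^{k-1}\times(0,\pi)$. Put $f=\beta-\beta'$ and $w=F-F'$. By (A.1),

$$\partial_tw=\mathcal A_\beta w-f\rho',\qquad w_0=0,\qquad |w_t|\le r_t. \tag{A.3}$$

Subtracting the two instances of (A.2) gives $f\mu=-\int w_t\,\kappa(dt)$. Since $\kappa\ge0$,

$$|f|\mu\le\int|w_t|\,\kappa(dt). \tag{A.4}$$

**Step 1: the averaged difference is a subsolution.** As in the proof of Kato's inequality, let $\phi_\varepsilon(w)=\sqrt{w^2+\varepsilon^2}$. This function is convex, with $|\phi_\varepsilon'|\le1$ and $0\le\phi_\varepsilon-w\phi_\varepsilon'\le\varepsilon$. The zeroth-order coefficient of $\mathcal A_\beta$ is $-\nabla\cdot a$, so

$$(\partial_t-\mathcal A_\beta)\phi_\varepsilon(w)\le|f|\rho'+\varepsilon|\nabla\cdot a|.$$

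Integrate against $\nu$, using (2.2), the identity $\int\rho'_t\,d\nu=\mu$, and (A.4):

$$\mathcal A_\beta\int\phi_\varepsilon(w_t)\,d\nu\ \ge\int(|w_t|-\varepsilon)\,d\kappa-|f|\mu-\varepsilon|\nabla\cdot a|\ \ge-\varepsilon\big(\psi(0)+|\nabla\cdot a|\big).$$

The functions $\int\phi_\varepsilon(w_t)\,d\nu$ converge uniformly to $\Omega=\int|w_t|\,d\nu$. Hence $\mathcal A_\beta\Omega\ge0$ in the viscosity sense.

**Step 2: maximize over the last variable.** Both $F$ and $F'$ lie in $[0,r]$ and average to $I\mu$. Therefore

$$0\le\Omega\le2\min(I\mu,\ \bar r-I\mu).$$

It follows that $\Omega$ tends to zero at both ends of the $z$-interval, uniformly in $y$. The function $m(y)=\max_z\Omega(y,z)$ is continuous, satisfies $m\le\bar r$, and is attained at an interior $z$.

A smooth function of $y$ that touches $m$ from above also touches $\Omega$ from above at a maximizing point. On functions of $y$, the operators $\mathcal A_\beta$ and $\mathcal L$ agree. Thus $\mathcal Lm\ge0$ in the viscosity sense, and $\mathcal Lm$ is a nonnegative measure. With the cutoffs of Lemma A.1, or with $\chi_n=1$ on the torus,

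$$0\le\langle\mathcal Lm,\chi_n\rangle\le\int\bar r\,|L_{k-1}\chi_n|\longrightarrow0 .$$

So $\mathcal Lm=0$, and $m$ is smooth by elliptic regularity. For $k=1$, $m$ is a constant and this conclusion is immediate.

**Step 3: conclusion.** The function $m-\Omega$ is nonnegative, satisfies $\mathcal A_\beta(m-\Omega)\le0$, and has an interior zero. Hence $\Omega\equiv m$, and the decay in $z$ forces $\Omega=0$. Thus $w=0$, and (A.4) gives $f=0$. □

### A.3 Existence and convergence on the box

**The forward map.** Fix $p>2d$. For $s\in\{0,\frac12,1,\dots\}$, let $H^s$ be the $L^p$ Bessel potential space on the torus, restricted to the relevant parity. It equals $W^{s,p}$ for integer $s$, and it is an algebra of continuous functions for $s\ge\frac12$. For $t\le t_{\max}$,

$$\|e^{t\Delta}\nabla\cdot(b\rho)\|_{H^{s+1/2}}\le Ct^{-3/4}\|b\|_{H^s}\|\rho\|_{H^{s+1/2}} .$$

Consider the Picard series of the equation

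$$\rho_t=e^{t\Delta}\rho_0-\int_0^te^{(t-\tau)\Delta}\nabla\cdot(b\rho_\tau)\,d\tau .$$

Its $n$th term is bounded by $C^{n+1}\|b\|_{H^s}^n\|\rho_0\|_{H^{s+1/2}}/\Gamma(1+n/4)$. Consequently the map

$$(b,\rho_0)\mapsto\rho,\qquad H^s\times H^{s+1/2}\to C([0,t_{\max}];H^{s+1/2}), \tag{A.5}$$

is analytic and bounded on bounded sets.

**Fixed points are solutions.** Suppose by induction that $a$ is admissible with pooled law $\bar r$, so that the second identity of (A.2) holds. Write

$$\mathcal T\beta=\frac{\partial_z\mu+Iq}{\mu},\qquad q=\mathcal L\mu-\int\big(\rho_t^{(a,\beta)}-\rho_0\big)\,d\kappa .$$

The function $q$ is even and has zero mean in $z$. On such functions, $I$ is convolution in $z$ with a sawtooth function. It is therefore bounded on every $H^s$, and its values are periodic and odd in $z$. By (A.5), $\mathcal T:H^s\to H^{s+1/2}$ is analytic and bounded on bounded sets. In particular, every fixed point in $L^p$ is smooth.

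Differentiating $\mu\beta=\mu\mathcal T\beta$ in $z$ and using (2.2) gives $L_k^*\big(\mu-G(a,\beta)\big)=0$. On the torus, the kernel of $L_k^*$ is spanned by a positive function. The two densities have equal mass, so $G(a,\beta)=\mu$.

**Monotonicity.** Let $\beta\ge\beta'$ be admissible. Equation (A.3) holds with zero boundary values, and the parabolic maximum principle gives $F^\beta\le F^{\beta'}$. Since $\kappa\ge0$, we obtain $\mathcal T\beta\ge\mathcal T\beta'$. This comparison and the bounds $0\le F^\beta\le r$ extend to bounded measurable drifts by approximation in $L^p$.

Every value of $\mathcal T$ thus lies between $\underline\beta_0$ and $\overline\beta_0$. The two sequences of Algorithm 1 are monotone and bounded, so they converge in $L^p$ to fixed points. By Appendix A.2 the limits agree; call the common limit $\beta$. This proves Theorem 2.3 on the box, together with the brackets in Theorem 3.1.

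For any bounded $\beta_0$, the iterate $\beta_n=\mathcal T^n\beta_0$ lies between $\underline\beta_{n-1}$ and $\overline\beta_{n-1}$. Hence $\beta_n\to\beta$ in $L^p$. The iterates with $n\ge2s+1$ are also bounded in $H^s$.

**Geometric rate.** Let $\varphi>0$ be the principal Dirichlet eigenfunction of the formal adjoint of $\mathcal A_\beta$ on $\mathbb T^{k-1}\times(0,\pi)$, with $\mathcal A_\beta^*\varphi=-\lambda\varphi$. Let $h(y)>0$ solve $\mathcal Lh=0$. Integration by parts and Hopf's lemma give

$$-\lambda\int h\varphi=\int h\,\big[\partial_z\varphi\big]_{z=0}^{z=\pi}\,dy<0,$$

so $\lambda>0$. Hopf's lemma also gives $\varphi\ge c\sin z$. Define

$$\|f\|_*=\int\varphi\mu|f|,\qquad \psi_\lambda(\tau)=\int_{(\tau,t_{\max}]}e^{-\lambda(t-\tau)}\,\kappa(dt).$$

The Dirichlet semigroup of $\mathcal A_\beta$ preserves positivity. Duhamel's formula for (A.3) therefore gives

$$\int\varphi|w_t|\le\int_0^te^{-\lambda(t-\tau)}\int\varphi|f|\rho'_\tau\,dx\,d\tau .$$

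Integrating against $\kappa$, we obtain

$$\|\mathcal T\beta'-\beta\|_*\le\theta(\beta')\,\|\beta'-\beta\|_*,\qquad \theta(\beta')=\max_x\frac1\mu\int\psi_\lambda(\tau)\,\rho_\tau^{(a,\beta')}\,d\tau . \tag{A.6}$$

This holds for smooth $\beta'$, and by approximation for bounded $\beta'$.

We have $\psi_\lambda<\psi$ on $[0,t_{\max})$ and $\int\psi(\tau)\rho^{(a,\beta)}_\tau d\tau=\mu>0$. Compactness gives $\theta(\beta)<1$, and (A.5) gives $\theta(\beta_n)\to\theta(\beta)$. Thus $\|\beta_n-\beta\|_*$ decays geometrically. Since $\varphi\ge c\sin z$, we have $\|f\|_{L^1}^2\le C\|f\|_\infty\|f\|_*$. Interpolation with the $H^s$ bounds now gives geometric decay in every $C^\ell$, which proves Theorem 3.1. □

### A.4 Passage to the whole space

The arguments above do not depend on the side length of the box. Fold $\mu$ and $\rho_0$ onto $[-n,n]^d$ by repeated reflection, and let $b^n$ solve the resulting problem. By Schwartz decay, the marginals of the folded densities and their primitives $I$ converge in $C^\infty_{\rm loc}$ to those of $\mu$ and $\rho_0$. The folded densities, extended by zero, also converge in $L^1$.

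**Local compactness.** Suppose by induction that $a^n$ and $r^n$ are bounded in $C^\infty_{\rm loc}$, with time ranging over $[0,t_{\max}]$. Since $0\le F^n\le r^n$, identity (A.2) bounds $\beta^n$ locally. Local parabolic $L^p$ estimates for (A.1) hold up to $t=0$, because the initial data are bounded in $C^\infty_{\rm loc}$. They give local Hölder bounds on $F^n$, and (A.2) transfers these to $\beta^n$. Alternating Schauder estimates with (A.2) bounds all derivatives of $F^n$, $\beta^n$, and $\rho^n=\partial_zF^n$.

A subsequence therefore converges locally smoothly at every level $k$. The limit $b$ is smooth and triangular, and (A.2) holds with $F=\lim F^n$. Each limit $\rho$ is a nonnegative classical solution of its Fokker–Planck equation, with initial value $\rho_0$ and average $\int\rho_t\,d\nu=\mu$.

**No mass is lost.** Fatou's lemma and $L^1$ contraction give

$$\|\rho_{t+\delta}-\rho_t\|_1\le\liminf_n\|\rho^n_\delta-\rho^n_0\|_1=\lim_n2\int(\rho_0^n-\rho_\delta^n)_+=2\int(\rho_0-\rho_\delta)_+ .$$

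The right side tends to zero with $\delta$, by dominated convergence. The mass of $\rho_t$ is thus continuous in $t$. It is at most $1$ and has $\nu$-average $1$, so it equals $1$ on $[0,t_{\max}]$.

Scheffé's lemma now gives $\rho^n_t\to\rho_t$ in $L^1$. Hence the limits at different levels are consistent marginals, and $F_t=I\rho_t$ almost everywhere. Lemma A.1 therefore applies.

**Nonexplosion.** Let $\tilde\rho_t$ be the density of the diffusion with drift $b$ and initial law $\rho_0$, killed at explosion. The maximum principle on increasing balls gives $\tilde\rho\le\rho$. For $t<t_{\max}$,

$$\Big|\int\chi_n\tilde\rho_t-\int\chi_n\rho_0\Big|\le\int_0^t\!\!\int|L_d\chi_n|\,\rho_\tau\,dx\,d\tau\le\frac1{\psi(t)}\int|L_d\chi_n|\,\mu\longrightarrow0 .$$

So $\tilde\rho_t$ has mass $1$ and equals $\rho_t$.

The probability of explosion by time $t$, as a function of $t$ and the starting point, is a nonnegative solution of the backward equation. We have shown that it vanishes somewhere at a positive time. By the strong maximum principle it vanishes everywhere at earlier times, and by the Markov property it vanishes at all times. Thus $b$ is admissible and $G(b)=\mu$. This completes the proof of Theorem 2.3. □

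### A.5 Analytic dependence on the data

*Proof of Proposition 2.9.* We solve for the $k$th component in $H^{s_k}$, where $s_k=s+d-k$. Extend $\mathcal T$ to all nearby data by subtracting the $z$-mean of $q$ before applying $I$. By (A.5), the extended map is jointly analytic into $H^{s_k}$ as a function of

$$\beta\in H^{s_k},\qquad a\in H^{s_k+1},\qquad \mu,\rho_0\in H^{s+d+1}.$$

At the given smooth solution, $D_\beta\mathcal T$ maps $H^{s_k}$ into $H^{s_k+1/2}$, so it is compact on $H^{s_k}$. Differentiating (A.6) gives $\|D_\beta\mathcal Tf\|_*\le\theta(\beta)\|f\|_*$. Hence $\mathrm{Id}-D_\beta\mathcal T$ is injective, and it is invertible by the Fredholm alternative.

Apply the analytic implicit function theorem successively for $k=1,\dots,d$. When the data are regular densities, induction shows that the subtracted mean is zero at each level. The branch then consists of fixed points of the original maps $\mathcal T$, so it is the solution of Theorem 2.3. □

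### A.6 The graph of a misordered fit

*Proof of Theorem 2.7.* Relabel the variables so that $\sigma$ is the natural order. The coordinates before the first mistake $j$ form an autonomous triangular system. Uniqueness in dimension $j-1$ gives (a).

The condition that the graph of $b$ equal $\mathcal G$ is open and dense. There are finitely many orders, so it remains to fix $k\ge j$ and $l<k$ and show that the condition $\partial_lb_k^\sigma\not\equiv0$ is open and dense. By (A.5) and Proposition 2.9, $\partial_lb^\sigma_k$ is continuous on the convex set $\mathcal P_{\mathcal G}$ and analytic along its segments. It therefore suffices to find one pair at which it is nonzero.

**The test model.** Write densities relative to the uniform law, and let $\langle\cdot\rangle$ denote the uniform average. Let $i>j$ be a parent of $j$, and put

$$v=-\cos x_i\sin x_j\,e_j,\qquad v'=-\sin x_i\cos x_j\,e_i .$$

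Both fields have divergence $-\cos x_i\cos x_j$. The graph of $v$ lies in $\mathcal G$, and $v'$ is triangular. For the set $S=\{j,l,k\}$, which has two or three elements, define

$$\omega=\prod_{h\in S}\cos x_h,\qquad g=(v-v')\cdot\nabla\omega .$$

The function $g$ is even in each variable and has mean zero. It is nonzero. Indeed, up to cosine factors in the other variables, it equals $\cos x_i\sin^2x_j$ if $i\notin S$, and $\cos^2x_i\sin^2x_j-\sin^2x_i\cos^2x_j$ if $i\in S$. We take

$$b=\varepsilon v,\qquad\rho_0=1+\varepsilon Mg,$$

with $M$ fixed below and $\varepsilon$ small.

**First order.** By Proposition 2.9, $b^\sigma=\varepsilon c+O(\varepsilon^2)$ for a triangular field $c$. Its snapshots are $1+\varepsilon\eta_t+O(\varepsilon^2)$, where

$$\eta_t=Me^{t\Delta}g-\int_0^te^{\tau\Delta}\,\nabla\cdot c\,d\tau .$$

The same formula holds for $b$, with $v$ in place of $c$. The Fourier multiplier $\int\!\int_0^te^{\tau\Delta}\,d\tau\,\nu(dt)$ is strictly positive. Equality of the pooled laws therefore gives $\nabla\cdot c=\nabla\cdot v=\nabla\cdot v'$.

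An admissible triangular field with zero divergence vanishes. To see this, note that the $x_d$-derivative of its last component is independent of $x_d$. Periodicity and oddness make that component zero, and the argument repeats. Hence $c=v'$, and the two models share $\eta_t$. If $(l,k)=(j,i)$, then $\partial_jv_i'\not\equiv0$ finishes the proof.

**Second order.** In the remaining cases $S\ne\{i,j\}$, so

$$\langle v\cdot\nabla\omega\rangle=\langle\omega\cos x_i\cos x_j\rangle=0 .$$

Suppose that $\partial_lb_k^\sigma\equiv0$ for all small $\varepsilon$. Then $\langle b_h^\sigma\,\partial_h\omega\rangle=0$ for every $h$. For $h<k$, integrate in $x_k$; for $h=k$, integrate in $x_l$; and for $h>k$, use $\partial_h\omega=0$.

Each model satisfies, with its own drift,

$$\frac d{dt}\langle\omega\rho_t\rangle=-|S|\,\langle\omega\rho_t\rangle+\langle\rho_t\,b\cdot\nabla\omega\rangle .$$

Subtract the two equations, solve, and average over $\nu$:

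$$0=\big\langle\omega\,(G(b)-G(b^\sigma))\big\rangle=\varepsilon^2\int\!\!\int_0^te^{-|S|(t-\tau)}\langle\eta_\tau g\rangle\,d\tau\,\nu(dt)+O(\varepsilon^3).$$

The coefficient of $\varepsilon^2$ is affine in $M$. Its slope is positive, because $\langle g\,e^{\tau\Delta}g\rangle>0$. Choosing $M$ so that the coefficient is nonzero gives a contradiction. □

*Proof of Corollary 2.8.* Let $\sigma$ have a first mistake $j$, and let $U$ consist of $j$ and all later vertices. Then $|U|\ge2$, and no edge of $\mathcal G$ leaves $U$. By Theorem 2.7, the graph of $b^\sigma$ agrees with $\mathcal G$ outside $U$ and joins every pair of vertices that meets $U$. Its last vertex has $d-1$ parents, and it has at least as many edges as $\mathcal G$.

Equality holds exactly when $\mathcal G$ also joins every pair that meets $U$. In that case, the last two vertices of $U$ in a topological order of $\mathcal G$ form an edge of the stated kind. Conversely, given such an edge, list the other vertices in topological order and then its two endpoints in reverse. The resulting fit differs from $b$ and has the same number of edges. □

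### A.7 A single sampling time

*Proof of Proposition 2.6.* Take $b(y,z)=(-y,\ \alpha y+\gamma z)$ and a centered Gaussian initial law with $\operatorname{Var}Y_0=1$. Then $\operatorname{Var}Y_t=1$ for all $t$. The law at time $t$ is determined by $P_t=\operatorname{Cov}(Y_t,Z_t)$ and $V_t=\operatorname{Var}Z_t-P_t^2$, which satisfy

$$\dot P=\alpha+(\gamma-1)P,\qquad\dot V=2\gamma V+2P^2+2 .$$

Fix $V_0=1$ and $P_0=-Me^{1-K}$, where $K$ and $M$ are large. For $\gamma=K+\xi$ with $|\xi|\le1$, choose $\alpha$ so that $P_1=M$. Then

$$P_t=P_0+(M-P_0)\frac{e^{(\gamma-1)t}-1}{e^{\gamma-1}-1},$$

and, uniformly in $t\in[0,1]$ and $\xi$,

$$e^{\gamma(1-t)}P_t/M=e\big[e^{-t}-(1+e^\xi)e^{-\gamma t}\big]+O(e^{-K}).$$

Solving the equation for $V$ gives $V_1=2M^2H(\xi)+R(\xi)$. Here $H$ and $R$ are continuous and independent of $M$, and

$$H(\xi)=\int_0^1\big(e^{\gamma(1-t)}P_t/M\big)^2dt=\frac{e^2-1}2+\frac{e^2\big((e^\xi-1)^2-4\big)}{2K}+O(K^{-2}).$$

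Choose $K$ so large that $H(0)<\min\{H(-1),H(1)\}$, and then $M$ so large that the same inequality holds for $V_1$. By continuity, two distinct values of $\xi$ give the same $V_1$. The corresponding drifts differ and have the same law at time $1$. □
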